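# A SHORT PROOF OF THE UNIFORM PARAMETRIC RATE OF KERNEL DENSITY ESTIMATORS FOR CONTINUOUS TIME PROCESSES

Claude

*Autonomous unpublished manuscript*

> We give an elementary proof of Bosq's theorem on the uniform convergence of the kernel density estimator $f_T$ of a real stationary process observed over $[0,T]$. The kernel is a symmetric, compactly supported $C^1$ density, the bandwidth is $T^{-1/4}$, and the marginal density $f$ has a bounded continuous second derivative. Under a condition of Castellana–Leadbetter type, and with strong mixing coefficients $\alpha(u)=O(u^{-16})$, we obtain
> $$\sup_{x\in\mathbb R}|f_T(x)-f(x)|=O\left(\left(\frac{\ln T}{T}\right)^{1/2}\right)\quad\text{a.s.}$$
> This contains the original statement, whose tail and moment conditions are not needed.
>
> The proof truncates the exponential in Chernoff's method and applies the resulting bound to occupation times of intervals. It requires neither coupling nor any known deviation inequality.

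## 1. Introduction

Let $(X_t,\ t\in\mathbb R)$ be a real stationary process with marginal density $f$, and let $f_T$ be the kernel estimator of $f$ computed from the path on $[0,T]$.

Castellana and Leadbetter [5] found that the variance of $f_T(x)$ is $O(1/T)$ when the paths are sufficiently irregular. The main theorem of Bosq ([2], Proposition 4.3) is the almost sure uniform counterpart of this fact. Under irregularity, tail and geometric mixing conditions, it asserts that

$$\sup_{x\in\mathbb R}|f_T(x)-f(x)|=o\left(\ln_kT\left(\frac{\ln T}{T}\right)^{1/2}\right)\quad\text{a.s.},\qquad k\ge1,\tag{1.1}$$

$\ln_k$ being the logarithm iterated $k$ times.

The proof in [2] has three components. A deviation inequality is derived from Bradley's coupling theorem [4] and Bernstein's inequality. Real values of $T$ are handled by a continuous time Borel–Cantelli lemma, which requires differentiating the estimator in $T$. Uniformity in $x$ comes from a covering argument and a separate treatment of the tails, for which the reader is sent to [1].

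The first component now has several substitutes. Liebscher [10] and Rio ([13], Theorem 6.1) use a better coupling. Dedecker, Gouëzel and Merlevède ([6], Proposition 1.11) approximate block sums by martingales, control their conditional variances and apply a martingale inequality. Merlevède, Peligrad and Rio ([11], Theorem 2) bound the Laplace transform by a recursion over Cantor-like sets; they also obtain pointwise moderate deviations for $f_T$. Each of these inequalities has a substantial proof, and leaves the uniformity in $x$ and $T$ to be established.

We replace the first component by a short induction and avoid the machinery of the other two.

- The deviation bound comes from the inequality
$$\min(1,mw)\le\min(1,m)+m\mathbf 1_{\{m<1\}}(w-1),\qquad m,w\ge0.\tag{1.2}$$
It holds because the right side equals $mw$ if $m<1$ and $1$ otherwise. The coefficient of $w-1$ lies in $[0,1]$, so the definition of strong mixing can be applied directly.
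- We work with the time spent in intervals. It changes by at most $1$ when $T$ is rounded to an integer, and it is monotone in the interval. One grid of quantiles therefore controls the whole line and all $T\in[n,n+1)$.

Apart from the use of (1.2), the devices are classical. Alternating blocks are due to Bernstein, and the covariance identity in (5.2) to Hoeffding. Our truncation is akin to stopping an exponential supermartingale, as in Freedman [8]. The passage from kernels to the empirical distribution function and its increments goes back to Nadaraya [12] and Stute [14]. The grid is the one in the Glivenko–Cantelli theorem.

Our contribution is the proof, and we claim no priority for removing the factor $\ln_kT$. Later results on almost sure rates are presented in [3]. For exponentially $\beta$-mixing Markov processes with suitable transition densities, [7] gives the rate $(\ln T/T)^{1/2}$ for the supnorm risk over bounded sets. For diffusions, [9] gives uniform rates without moment conditions. We do not discuss the results of [2] on mean square error, regression, prediction or sampling.

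The assumptions are listed in Section 2. The deviation bound is stated in Section 3 and the theorem in Section 4. Both are proved in Section 5.

## 2. Notation and assumptions

Throughout, $(X_t,\ t\in\mathbb R)$ is a real, measurable, strictly stationary process. Its marginal law $\mu$ has a twice continuously differentiable density $f$ with $\|f''\|_\infty<\infty$. The kernel $K$ is a symmetric, continuously differentiable probability density vanishing outside $(-a,a)$. The estimator is

$$f_T(x)=\frac1{Th}\int_0^TK\left(\frac{x-X_t}{h}\right)dt,\qquad h=T^{-1/4}.\tag{2.1}$$

All of this is included in the standing assumptions of [2] in dimension one, which is the setting of (1.1).

We write $|I|$ for the length of an interval $I$ and $[\,\cdot\,]$ for the integer part. The strong mixing coefficient is

$$\alpha(u)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t,\,t\le0),\ B\in\sigma(X_t,\,t\ge u)\}.$$

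The centered occupation time of a Borel set $I$ is

$$S_T(I)=\int_0^T\big(\mathbf 1_I(X_t)-\mu(I)\big)\,dt.\tag{2.2}$$

We need two assumptions, lettered after their counterparts in [2].

**C′.** There is a constant $\Gamma$ such that, for every bounded interval $I$,
$$\int_0^\infty\big|\operatorname{Cov}\big(\mathbf 1_I(X_0),\mathbf 1_I(X_u)\big)\big|\,du\le\Gamma|I|^2.$$

**E′.** $\alpha(u)=O(u^{-16})$ as $u\to\infty$.

*Comments on assumptions.* Put $g_u=f_{(X_0,X_u)}-f\otimes f$. In [2], (1.1) is obtained under the following three conditions.

**C.** Each $g_u$ is continuous on the diagonal, and $\int_0^\infty\|g_u\|_\infty\,du<\infty$.

**D.** The density $f$ is eventually decreasing in $|x|$, and $E\sup_{0\le t\le1}|X_t|^b<\infty$ for some $b>0$.

**E.** $\alpha(u)\le\gamma\rho^u$ for some $\gamma>0$ and $0<\rho<1$.

The covariance in C′ is the integral of $g_u$ over $I\times I$. Hence C implies C′ with $\Gamma=\int_0^\infty\|g_u\|_\infty\,du$. Clearly E implies E′; the exponent $16$ has not been optimized. We use neither D nor the continuity in C.

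No regularity of the paths is required. By Fubini's theorem, $\int_{t_1}^{t_2}\mathbf 1_I(X_t)\,dt$ is orthogonal to every element of $L^2(P)$ that is orthogonal to all the $\mathbf 1_I(X_t)$, $t_1\le t\le t_2$. It thus lies in their closed span and has a $\sigma(X_t,\ t_1\le t\le t_2)$-measurable version. So the mixing coefficients apply to such integrals.

## 3. A preliminary result

The following bound is of the same type as Lemma 3.2 of [2] and Theorem 6.1 of [13]. It holds without C′ or E′.

**LEMMA 3.1.** *Let $I$ be a Borel set, let $T,p,s>0$, and put $v=p^{-2}E\,S_p(I)^2$. Then*

$$P\big(|S_T(I)|\ge Tv+2p(s+1)\big)\le4e^{-s}+\frac{6T}{p}\,\alpha(p).\tag{3.1}$$

## 4. Density estimation

Our result is as follows, with $T$ tending to infinity through real values.

**PROPOSITION 4.1.** *In the setting of Section 2, if* C′ *and* E′ *hold, then*

$$\limsup_{T\to\infty}\left(\frac T{\ln T}\right)^{1/2}\sup_{x\in\mathbb R}|f_T(x)-f(x)|\le3(8a^2\Gamma+11)\int_{-a}^a|K'(z)|\,dz\quad\text{a.s.}\tag{4.1}$$

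*In particular, under* C, D *and* E, *(1.1) holds for every $k\ge1$.*

The last assertion is Proposition 4.3 of [2]. It follows from (4.1) because C and E imply C′ and E′, and $\ln_kT\to\infty$.

## 5. Proofs

**PROOF OF LEMMA 3.1.** Write $S_t=S_t(I)$, let $q=[T/(2p)]$, and define the alternating block averages

$$V_j=\frac{S_{(2j-1)p}-S_{(2j-2)p}}p,\qquad V_j'=\frac{S_{2jp}-S_{(2j-1)p}}p,\qquad1\le j\le q.$$

They take values in $[-1,1]$ and have mean $0$ and variance $v$. Moreover

$$|S_T|\le p\Big|\sum V_j\Big|+p\Big|\sum V_j'\Big|+2p.$$

Since $2pq\le T$, on the event in (3.1) one of the four sums $\pm\sum V_j$, $\pm\sum V_j'$ is at least $qv+s$. The four cases are treated identically, so it suffices to prove

$$P\Big(\sum V_j\ge qv+s\Big)\le e^{-s}+3q\,\alpha(p).\tag{5.1}$$

Set

$$W_j=e^{V_j-v},\qquad M_0=e^{-s},\qquad M_j=M_{j-1}W_j,\qquad U_j=M_{j-1}\mathbf 1_{\{M_{j-1}<1\}}.$$

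Then $0\le U_j\le1$ and $0\le W_j\le3$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $EW_j\le(1+v)e^{-v}\le1$. Also, $U_j$ depends on the process up to time $(2j-3)p$, and $W_j$ on the process from time $(2j-2)p$ on. Taking $m=M_{j-1}$ and $w=W_j$ in (1.2), we get

$$\begin{aligned}E\min(1,M_j)-E\min(1,M_{j-1})&\le E\big[U_j(W_j-1)\big]\le\operatorname{Cov}(U_j,W_j)\\&=\int_0^1\!\!\int_0^3\operatorname{Cov}\big(\mathbf 1_{\{U_j>u\}},\mathbf 1_{\{W_j>w\}}\big)\,dw\,du\le3\alpha(p).\end{aligned}\tag{5.2}$$

Summing over $j$ gives

$$P(M_q\ge1)\le E\min(1,M_q)\le e^{-s}+3q\,\alpha(p),$$

which is (5.1). □

**PROOF OF PROPOSITION 4.1.** For an integer $n\ge3$, put

$$p=n^{1/4}(\ln n)^{-1/2},\qquad b_n=n^{1/4}(\ln n)^{1/2},\qquad c=8a^2\Gamma+11.$$

Thus $b_n=p\ln n=n^{1/2}/p$ and $b_n\ge\max(1,p)$. Call an interval *short* if its length is at most $2an^{-1/4}$.

(i) *A finite family of intervals.* Since $\mu$ has no atoms, we can partition $\mathbb R$ into $n$ intervals of $\mu$-measure $1/n$, which we call *cells*. Let $\mathcal J_n$ consist of the cells and of the short intervals that are unions of cells. It has at most $n^2$ members.

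We apply Lemma 3.1 to each $J\in\mathcal J_n$, with $T=n$ and $s=4\ln n$. By stationarity,

$$v=\frac2{p^2}\int_0^p(p-u)\operatorname{Cov}\big(\mathbf 1_J(X_0),\mathbf 1_J(X_u)\big)\,du.$$

If $J$ is a cell, the covariance is at most $\mu(J)=1/n$, so $nv\le1$. If $J$ is short, C′ gives $nv\le2n\Gamma|J|^2/p\le8a^2\Gamma b_n$. As $2p(s+1)\le10b_n$, in both cases $nv+2p(s+1)\le cb_n$. Therefore

$$P\Big(\max_{J\in\mathcal J_n}|S_n(J)|\ge cb_n\Big)\le\frac4{n^2}+\frac{6n^3}p\,\alpha(p).$$

By E′, the last term is $O(n^3p^{-17})=O(n^{-5/4}(\ln n)^{17/2})$, which is summable. The ordinary Borel–Cantelli lemma shows that, almost surely, for all large $n$,

$$\max_{J\in\mathcal J_n}|S_n(J)|\le cb_n.\tag{5.3}$$

The rest of the proof is deterministic. Fix a path and an $n$ satisfying (5.3), and let $n\le T<n+1$.

(ii) *All short intervals.* Let $I$ be short. The union of the cells contained in $I$ is either empty or a member of $\mathcal J_n$. The remainder of $I$ consists of at most two pieces, each contained in a cell. If a piece $B$ lies in the cell $Q$, then

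$$-1\le-n\mu(B)\le S_n(B)\le\int_0^n\mathbf 1_Q(X_t)\,dt=S_n(Q)+1,$$

so $|S_n(B)|\le cb_n+1$. Since $S_n$ is additive and $|S_T(I)-S_n(I)|\le1$, we conclude that

$$|S_T(I)|\le3cb_n+3\qquad\text{for every short interval }I.\tag{5.4}$$

(iii) *The estimator.* For $x\in\mathbb R$ and $|z|\le a$, the interval $I_{x,z}=(x-ah,\ x-zh]$ is short, because $h\le n^{-1/4}$. A point $y$ belongs to it exactly when $z\le(x-y)/h<a$. As $K$ vanishes outside $(-a,a)$, it follows that

$$K\left(\frac{x-y}h\right)=\int_{-a}^aK'(z)\,\mathbf 1_{I_{x,z}}(y)\,dz,\qquad y\in\mathbb R.$$

Fubini's theorem and (5.4) now give, for every $x\in\mathbb R$,

$$|f_T(x)-Ef_T(x)|=\frac1{Th}\left|\int_{-a}^aK'(z)\,S_T(I_{x,z})\,dz\right|\le\frac{3cb_n+3}{T^{3/4}}\int_{-a}^a|K'(z)|\,dz.\tag{5.5}$$

Finally, by the symmetry of $K$ and Taylor's formula,

$$|Ef_T(x)-f(x)|=\left|\int_{-a}^aK(z)\big[f(x-hz)-f(x)+hzf'(x)\big]\,dz\right|\le\frac{a^2\|f''\|_\infty}{2T^{1/2}}.\tag{5.6}$$

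Since $b_nT^{-3/4}\le(\ln T/T)^{1/2}$, adding (5.5) and (5.6) proves (4.1). □
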